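# The Price of an Unknown Latent Dimension in Factorization Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a factorization bandit loses by not being told its latent dimension $l$. With $N$ users, $M$ items, short candidate lists and known $l$, regret $\tilde O(l^{1/2}\sqrt{(N+M)T})$ is attainable. General model selection methods raise the exponent of $l$ to $1$. We give an algorithm with exponent $2/3$ for every sequence of users and lists fixed in advance. It checks its own predictions on small random panels of users and items. We prove that $2/3$ is optimal, and that the optimal exponent becomes $1$ when arrivals can react to past recommendations. For fixed arrivals the loss is a cold-start effect, and it disappears at long horizons. The lower bounds rest on a hypercontractive inequality for adaptively chosen samples.

## Introduction

A recommender built on matrix factorization must commit to a number of latent factors. Offline, cross-validation settles this choice. Online it is harder, because the dimension also decides how much to explore. A system that believes tastes are simple explores little, and so may never collect the feedback that would prove it wrong.

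Wang, Wu, and Wang (2017) meet this difficulty with FactorUCB. Their analysis allows linear regret when the dimension is set incorrectly, their simulations show much milder damage, and they leave learning the dimension to future work. We ask a quantitative question about their model: *how much regret must any algorithm pay for not knowing the latent dimension?*

Existing tools leave a wide gap. Adaptation might be free, or it might square the dependence on $l$, as it does for general policy classes. The table gives the exponent $\alpha$ in a regret bound $\tilde O(l^{\alpha}\sqrt{(N+M)T})$ valid for all parameter values, with lists of bounded size and no observed features.

| Setting | From earlier methods | This paper |
|---|---|---|
| $l$ known | $1/2$ | |
| $l$ unknown, oblivious arrivals | $1$ | $2/3$, and this is optimal |
| $l$ unknown, adaptive arrivals | $1$ | $1$ is optimal |

The improvement comes from the two-sided form of the model. A fraction $p$ of the users and a fraction $p$ of the items form a smaller instance of the same problem. It has a fraction $p$ of the parameters, and exploring it costs only a fraction $p^2$ of the regret. We show that such panels reveal when more exploration is needed, and that in the worst case no other test is much cheaper.

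## Related work

Jain and Pal (2023) and Jedra et al. (2024) bound the regret of low-rank recommendation under incoherence, with the whole catalogue available and the rank treated as a given parameter. Lu and Zhang (2026) study matrices with few distinct rows. For arbitrary short lists, the benchmark is SquareCB (Foster and Rakhlin 2020), which combines online regression with the sampling rule of Abe and Long (1999). We use both ingredients.

Foster, Krishnamurthy, and Luo (2019; 2020) used tests of prediction error for model selection in contextual bandits, and asked whether model selection can be free. General methods (Agarwal et al. 2017; Pacchiano et al. 2020) square the complexity factor in the regret. Marinov and Zimmert (2021) showed that this trade-off is unavoidable for general policy classes, and Zhu and Nowak (2022) proved a related result for linear bandits. Our upper bound shows that factorization admits a strictly better trade-off. Checking rank on a random submatrix is an idea from property testing (Krauthgamer and Sasson 2003).

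Our lower bound expands a likelihood ratio over cycles, in the spirit of Mossel, Neeman, and Sly (2015). Here the learner chooses its observations adaptively, so the usual second moment calculation does not apply. Lemma 3 replaces it. The closest results we know are the Fourier bounds for decision trees of Tal (2020) and Sherstov, Storozhenko, and Wu (2021). Those depend on the depth of the tree, whereas we need a bound in terms of the particular set queried.

## Methodology

### A Bandit Solution for an Unknown Dimension

We use the mean rewards of Wang, Wu, and Wang (2017):
$$f(u,a)=(\mathbf x_a,\mathbf v_a)^{\mathsf T}\boldsymbol\Theta\mathbf w_u .$$
The features $\mathbf x_a\in\mathbb R^d$ are observed, the factors $\mathbf v_a\in\mathbb R^l$ are latent, and $\mathbf w_u$ is a probability vector from the influence matrix $\mathbf W$. The vectors $(\mathbf x_a,\mathbf v_a)$ and the columns of $\boldsymbol\Theta$ have norm at most $1$. Projecting onto the span of the $\mathbf v_a$, we may assume $1\le l\le M$.

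At trial $t$, user $u_t$ arrives with a list $\mathcal D_t$ of at most $K$ items. The learner recommends $a_t\in\mathcal D_t$ and receives a reward $r_t$ with mean $f(u_t,a_t)$. In place of Gaussian noise, we assume that rewards lie in $[-1,1]$ and are drawn independently from an unknown law for each pair, as with clicks. Arrivals are *oblivious* if the sequence $(u_t,\mathcal D_t)$ is fixed in advance, and *adaptive* if it may depend on the past. The learner knows $N,M,K$, the horizon $T\ge2$ and the observed features.

Write
$$P_l=N(d+l)+Ml,\qquad \Lambda=10\ln(2NMT),\qquad I=\lceil\log_2T\rceil .$$
The letters $C$ and $c$ denote positive absolute constants, and $\tilde O$ hides powers of $\Lambda$. All proofs are in the supplementary material.

Prediction alone adapts to $l$ at no cost, by a standard argument.

**Lemma 1** *For any sets $U'$ of users and $\mathcal A'$ of items, there is a forecaster with values $h_t\in[-1,1]$, not given $l$, such that on any sequence of at most $T$ observations from $U'\times\mathcal A'$,*
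$$\sum_t\big[(h_t-r_t)^2-(f(u_t,a_t)-r_t)^2\big]\le C\Lambda\big(1+|U'|(d+l)+|\mathcal A'|\,l\big).$$

The difficulty lies in choosing how much to explore. Given predictions $\hat f_t(a)$ for the current user, let $\hat a$ maximize them over $\mathcal D_t$, and put $\hat\Delta_t(a)=\hat f_t(\hat a)-\hat f_t(a)$. For a budget $B$ and levels $i=0,\dots,I$, define
$$\gamma_i=4^{-i}\sqrt{KT/B},\qquad q_{i,t}(a)=\frac1{K+\gamma_i\hat\Delta_t(a)}\quad(a\in\mathcal D_t\setminus\{\hat a\}),\tag{1}$$
and give the remaining probability to $\hat a$. Higher levels explore more. Let
$$\mathrm{err}_{i,t}=\sum_a q_{i,t}(a)\big(\hat f_t(a)-f(u_t,a)\big)^2,\qquad \Delta_t(a)=\max_{b\in\mathcal D_t}f(u_t,b)-f(u_t,a).$$
The next lemma is a variant of the SquareCB inequality. It says that accuracy at any one level bounds the regret of playing at level $0$.

**Lemma 2** *For every level $i$ we have $q_{i,t}\le4^iq_{0,t}$, and*
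$$\sum_a q_{0,t}(a)\Delta_t(a)\le\frac{2K}{\gamma_i}+\frac{\gamma_i}4\,\mathrm{err}_{i,t}+\sqrt{\mathrm{err}_{0,t}}.\tag{2}$$

Algorithm 1 measures the error at level $i$ on a panel that contains each user–item pair with probability $4^{-i}$. This cancels the factor $4^i$ in Lemma 2. If a forecaster trained on the panel clearly beats the main one, the budget doubles. Below, $c_0$ is a sufficiently large absolute constant.

**Algorithm 1** PanelCB

1. **Input:** a guess $l_0\ge1$. Set $B\leftarrow c_0\Lambda^3P_{l_0}$.
2. **Start an epoch.** Discard all data and start a main forecaster (Lemma 1) on all users and items. For $i=1,\dots,I$, form $U_i$ and $\mathcal A_i$ by including each user and each item independently with probability $2^{-i}$. Start a forecaster $h_i$ on $U_i\times\mathcal A_i$, and set $S_i\leftarrow0$.
3. **For** each trial $t$, perform steps 4–8.
4. For $a\in\mathcal D_t$, let $\hat f_t(a)$ be the main forecast, clipped to $\bar r\pm\sqrt{2\Lambda/k}$. Here $k$ and $\bar r$ are the number and mean of the main forecaster's observations of $(u_t,a)$. Do not clip if $k=0$.
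5. Draw a label: $0$ with probability $1/2$, and otherwise uniform in $\{1,\dots,I\}$.
6. If the label is $0$, recommend $a_t\sim q_{0,t}$ and train the main forecaster.
7. If the label is $i\ge1$, draw $a\sim q_{i,t}$.
   - If $(u_t,a)\in U_i\times\mathcal A_i$, recommend $a$, add $(\hat f_t(a)-r_t)^2-(h_{i,t}-r_t)^2$ to $S_i$, and train $h_i$.
   - Otherwise recommend a fresh draw from $q_{0,t}$ and ignore the reward.
8. If some $S_i>4^iB$, raise an *alarm*: double $B$ and go to step 2.

### Regret Analysis

Let $\mathbf R(T)=\mathbb E\sum_{t\le T}\Delta_t(a_t)$. As a baseline, consider playing $q_{0,t}$ and training at every trial, with $B=P_{l_0}$. This is SquareCB. Lemmas 1 and 2 give, even for adaptive arrivals,
$$\mathbf R(T)=\tilde O\Big(\sqrt{KT}\,\big(P_{l_0}^{1/2}+P_l\,P_{l_0}^{-1/2}\big)\Big).\tag{3}$$
A correct guess yields $\tilde O(\sqrt{KTP_l})$, and a low guess loses a factor $(P_l/P_{l_0})^{1/2}$. PanelCB reduces that factor to its cube root.

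**Theorem 1** *For oblivious arrivals, every $\mathbf W$ and every latent dimension $l$, Algorithm 1 satisfies*
$$\mathbf R(T)\le C\Lambda^{5/2}\sqrt{KT}\,\big(P_{l_0}^{1/2}+P_l^{2/3}P_{l_0}^{-1/6}\big).\tag{4}$$

No incoherence, reward gap or initialization is assumed.

To show that Eq (4) is tight, we must rule out every other way of testing the dimension, including tests that choose observations according to earlier rewards. The following inequality shows that such choices cost only a logarithmic factor per degree. For $y\in\{\pm1\}^Q$ and $F\subseteq[Q]$, write $y_F=\prod_{j\in F}y_j$.

**Lemma 3** *Let $y$ be uniform on $\{\pm1\}^Q$, with $Q\ge3$. Let $J$ be the set of coordinates that a decision tree queries on input $y$. Put $p=2\ln Q$ and $\kappa=\mathrm e\,p$. For any real coefficients $(c_F)$, with the convention $0/0=0$,*
$$Z=\frac{\sum_{F\subseteq J}c_F\,y_F}{\sqrt{\sum_{F\subseteq J}\kappa^{|F|}c_F^2}}\qquad\text{satisfies}\qquad\mathbb E|Z|^p\le\mathrm e .$$

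**Theorem 2** *Let $N=n$, $M=n+1$, $K=2$, $d=0$, $\mathbf W=\mathbf I$, and let rewards be $\pm1$. Put $\tau=T/n$, and suppose that integers $l,g\ge2$ satisfy*
$$l^3\le\tau,\qquad(10^5\tau)^g\le n .$$
*Suppose an algorithm has regret at most $R_1$ on all instances of latent dimension $1$, and at most $R_l$ on all instances of latent dimension $l$, where $\sqrt{nT}\le R_1\le R_l$.*

*(a) If these guarantees hold for oblivious arrivals, then*
$$R_1R_l^3\ge\frac{c\,(nlT)^2}{\tau^{4/g}\ln^5n}.$$

*(b) If they hold for adaptive arrivals, then*
$$R_1R_l\ge\frac{c\,nlT}{\tau^{2/g}\ln n}.$$

We draw three conclusions.

First, the exponents in the table are optimal. Suppose the regret is $\tilde O(l^\alpha\sqrt{(N+M)T})$ for all $l$. Fix $g$, take $\tau=l^3$ and $n=(10^5\tau)^g$, and let $l\to\infty$. Part (a) gives $\alpha\ge2/3-4/g$, and part (b) gives $\alpha\ge1-6/g$. Since $g$ is arbitrary, these match Eq (4) and Eq (3) with $l_0=1$.

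Second, the whole trade-off is tight for sparse data. If $\tau\le\exp(c\sqrt{\ln n})$ and $n$ is large, we may take $g=\lceil\ln\tau\rceil$. Both parts then match the upper bounds up to logarithms, for every $l_0\le l$. In particular, suppose only $l\le L$ is known, with $L^3\le\tau$. Up to logarithms, the best uniform ratio to the known-dimension bound is then $L^{1/8}$ for oblivious arrivals and $L^{1/4}$ for adaptive ones.

Third, some upper limit on the horizon in part (a) is necessary. Once pairs can be observed repeatedly, prediction error can be measured without any model.

**Theorem 3** *For oblivious arrivals, there is an algorithm, not given $l$, with $\mathbf R(T)=\tilde O(\sqrt{KTP_l}+NM)$.*

## Conclusions

Not knowing the latent dimension raises its exponent in the regret from $1/2$ to $2/3$ for oblivious arrivals, and to $1$ for adaptive arrivals. These results are statistical, since the forecaster of Lemma 1 takes exponential time. The lower bounds use binary rewards and sparse data, and we do not claim them for exactly Gaussian noise. The price at horizons between those of Theorems 2 and 3 remains open, as does the price for i.i.d. arrivals.

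## Supplementary Material

### Concentration bounds

Call an event *likely* if it fails with probability $O(NMT\mathrm e^{-\Lambda})$. Total regret is at most $2T$, so the failure of a likely event contributes $O(1)$ to expected regret.

Let $X$ be a sum of independent variables in $[0,b]$, with mean $\mu$. The Chernoff bounds are
$$\Pr(X\le\mu/2)\le\mathrm e^{-\mu/(8b)},\qquad\Pr(X\ge2\mu+bz)\le\mathrm e^{-z}.\tag{5}$$

Next, write $f_t=f(u_t,a_t)$. Let $\xi_t\in\{0,1\}$ and $h_t\in[-1,1]$ be determined before $r_t$ is drawn. Let $X_t$ be either
$$\xi_t\big[(h_t-r_t)^2-(f_t-r_t)^2\big]\qquad\text{or}\qquad\xi_t(h_t-f_t)^2 .$$
Both choices have the same mean $\mu_t$ given the history before trial $t$. In both cases $|X_t|\le4$, and the conditional second moment is at most $16\mu_t$. Hence the conditional mean of $\mathrm e^{\pm X_t/32}$ is at most $\mathrm e^{(\pm\mu_t+\mu_t/2)/32}$. By Ville's inequality, with probability at least $1-2\mathrm e^{-\Lambda}$, all partial sums satisfy
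$$\tfrac12\sum\mu_t-32\Lambda\le\sum X_t\le\tfrac32\sum\mu_t+32\Lambda.\tag{6}$$

### Proof of Lemma 1

For each $k\in\{1,\dots,M\}$, form a class of experts as follows. Give each user in $U'$ a point of a $1/T$-net of the unit ball of $\mathbb R^{d+k}$. Give each item in $\mathcal A'$ a latent vector from such a net in $\mathbb R^k$. Predict the resulting inner product, clipped to $[-1,1]$.

Class $k$ has at most $(3T)^{|U'|(d+k)+|\mathcal A'|k}$ experts. Since $\|\boldsymbol\Theta\mathbf w_u\|\le1$, class $l$ contains an expert within $2/T$ of $f$ on $U'\times\mathcal A'$. Its total loss exceeds that of $f$ by at most $8$.

Let the prior $\pi$ be uniform over $k$ and uniform within each class. Square loss on $[-1,1]$ is $1/8$-exp-concave. The exponentially weighted average therefore loses at most $8\ln(1/\pi(h))$ more than any expert $h$ (Cesa-Bianchi and Lugosi 2006, Section 3.3). ∎

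### Proof of Lemma 2

For $a\ne\hat a$, the bound $q_{i,t}(a)\le4^iq_{0,t}(a)$ follows from Eq (1). For the maximizer, $q_{i,t}(\hat a)\le q_{0,t}(\hat a)$.

Drop $t$ and $u_t$ from the notation, and let $a^*$ be the best item in the list. Then
$$\sum_aq_0(a)\Delta(a)=\big[f(a^*)-\hat f(a^*)-\hat\Delta(a^*)\big]+\sum_aq_0(a)\hat\Delta(a)+\sum_aq_0(a)\big(\hat f(a)-f(a)\big).$$
The second term is at most $K/\gamma_0\le K/\gamma_i$, and the third is at most $\sqrt{\mathrm{err}_0}$.

Since $q_i(\hat a)\ge1/K$, every listed item satisfies $1/q_i(a)\le K+\gamma_i\hat\Delta(a)$. By the AM–GM inequality,
$$f(a^*)-\hat f(a^*)\le\frac1{\gamma_iq_i(a^*)}+\frac{\gamma_i}4\mathrm{err}_i\le\frac K{\gamma_i}+\hat\Delta(a^*)+\frac{\gamma_i}4\mathrm{err}_i .$$
This bounds the first term. ∎

### Proof of Theorem 1

Condition on the history at the start of an epoch with budget $B$. For the analysis, continue this epoch until time $T$, ignoring alarms. All sums begin at its first trial.

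The *main process* consists of the labels, together with the actions and rewards at trials with label $0$. It determines every $\hat f_t$ and $q_{i,t}$. Because arrivals are oblivious, it is independent of the panels.

Let $E_i(t)=\sum_{s\le t}\mathrm{err}_{i,s}$. Let $\tilde E_i(t)$ be the part of this sum contributed by pairs in $U_i\times\mathcal A_i$.

**Step 1: accuracy of the main forecaster.** By Hoeffding's inequality, it is likely that every clipping interval contains the true mean. Clipping then only reduces errors. Lemma 1 and Eq (6), applied to the unclipped forecasts, show that it is likely that
$$E_0(T)\le C\Lambda P_l.\tag{7}$$

A pair with $k\ge1$ observations has squared error at most $8\Lambda/k$. Its realized squared errors at trials with label $0$ therefore sum to at most $4+8\Lambda(1+\ln T)$. Apply Eq (6) to each pair and use $q_{i,t}\le4^iq_{0,t}$. It is likely that, for all $i$,
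$$\text{each pair contributes at most }C4^i\Lambda^2\text{ to }E_i(T).\tag{8}$$

**Step 2: a large budget raises no alarm.** The score $S_i$ is the excess loss of $\hat f$ over $f$, minus that of $h_i$ over $f$, on the trials that train $h_i$. The conditional means of the first excess sum to $\tilde E_i/(2I)$. Applying Eq (6) to both excesses, it is likely that, at all times and levels,
$$S_i\le\frac{3\tilde E_i}{4I}+64\Lambda\le4^iE_0(T)+64\Lambda .$$
By Eq (7), there is a threshold $B^*=C\Lambda P_l$ such that an epoch with $B\ge B^*$ is likely to raise no alarm.

**Step 3: a large error raises an alarm.** Let $i\ge1$ be the least integer with $8^iB\ge c_0\Lambda P_l$. We claim that the expected regret of the epoch is at most
$$CI\,4^i\sqrt{KTB}.\tag{9}$$
This is trivial if $i>I$, so assume $i\le I$.

Let $\sigma$ be the first trial with $E_i(\sigma)\ge64I\,16^iB$, or $T$ if there is none. We show that the epoch is likely to end by $\sigma$. Condition on a main process for which Eq (8) holds and this threshold is reached.

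Arrange the contributions to $E_i(\sigma)$ in a matrix indexed by users and items. By Eq (8), every row sum and column sum is at most $b=C4^i\Lambda^2P_1$. For large $c_0$, we have $4^{-i}E_i(\sigma)\ge16b\Lambda$. Apply Eq (5) first to the sampled rows, and then to the sampled columns within those rows. It is likely that
$$\tilde E_i(\sigma)\ge\tfrac14\,4^{-i}E_i(\sigma)\ge16I\,4^iB .$$

Now remove the conditioning. By Eq (5), it is likely that $|U_i|\le2^{1-i}N+\Lambda$ and $|\mathcal A_i|\le2^{1-i}M+\Lambda$. Since $d+2l\le2P_1$, Lemma 1 then bounds the excess loss of $h_i$ by
$$C\Lambda\big(2^{-i}P_l+\Lambda P_1\big)\le4^iB,$$
again for large $c_0$. Together with Eq (6), this shows that whenever the threshold is reached, outside the failure events,
$$S_i(\sigma)\ge\frac{\tilde E_i(\sigma)}{4I}-32\Lambda-4^iB>4^iB .$$
So it is likely that the epoch has ended by $\sigma$.

**Step 4: summing the regret.** Given the main process before trial $t$, each pair lies in panel $j$ with probability $4^{-j}$. At label $j\ge1$, item $a$ is therefore recommended with probability at most
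$$4^{-j}q_{j,t}(a)+q_{0,t}(a)\le2q_{0,t}(a).$$
The same bound holds at label $0$. The event $\{t\le\sigma\}$ is determined by the main process before $t$. By Eq (2), the expected regret up to $\sigma$ is thus at most
$$2\,\mathbb E\Big[\frac{2KT}{\gamma_i}+\frac{\gamma_i}4E_i(\sigma)+\sqrt{TE_0(T)}\Big].$$
Using $E_i(\sigma)\le65I\,16^iB$, Eq (7) and $\Lambda P_l\le8^iB$, we obtain Eq (9).

By the choice of $i$, Eq (9) is at most
$$C\Lambda\sqrt{KT}\,\big(B^{1/2}+(\Lambda P_l)^{2/3}B^{-1/6}\big).$$
Sum this over the doubling budgets, from $c_0\Lambda^3P_{l_0}$ to the first one that is at least $B^*$. By Step 2, later epochs contribute $O(1)$. Both series are geometric, and $P_l^{1/2}\le\max\{P_{l_0}^{1/2},P_l^{2/3}P_{l_0}^{-1/6}\}$. This gives Eq (4). ∎

### Proof of Lemma 3

We use the two-point inequality of Bonami (1970): for $p\ge2$, real $a,b$ and a uniform sign $y$,
$$\mathbb E|a+yb|^p\le\big(a^2+(p-1)b^2\big)^{p/2}.$$

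We may assume that no coordinate is queried twice. Consider a node of the tree at which the set $J$ has been queried. For each $H\subseteq[Q]\setminus J$, define
$$X_H=\sum_{F\subseteq J}c_{F\cup H}\,y_F,\qquad V_H=\sum_{F\subseteq J}\kappa^{|F|}c_{F\cup H}^2,\qquad Z_H=X_H/\sqrt{V_H}.$$
If $V_H=0$, then $X_H=0$ and we set $Z_H=0$. Define the potential
$$\Phi=\sum_{H\subseteq[Q]\setminus J}Q^{-|H|}\,|Z_H|^p .$$
At the root $|Z_H|\le1$, so $\Phi\le(1+1/Q)^Q\le\mathrm e$.

Suppose the node queries $j$. For $H$ not containing $j$, write $H'=H\cup\{j\}$. The new values are $X_H+y_jX_{H'}$ and $V_H+\kappa V_{H'}$. When the latter is nonzero,
$$\mathbb E_{y_j}|Z_H^{\rm new}|^p\le\left(\frac{V_HZ_H^2+(p-1)V_{H'}Z_{H'}^2}{V_H+\kappa V_{H'}}\right)^{p/2}\le\max\Big\{Z_H^2,\frac{Z_{H'}^2}{\mathrm e}\Big\}^{p/2}\le|Z_H|^p+\frac{|Z_{H'}|^p}Q .$$
When it is zero, the left side vanishes and the bound still holds.

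Multiply by $Q^{-|H|}$ and sum over $H$. The right side sums to exactly the old potential, so $\Phi$ is a supermartingale. At a leaf, $\Phi\ge|Z_\emptyset|^p=|Z|^p$. ∎

### Proof of Theorem 2

Put $k=l-1$ and $\beta=\tau^{-2/g}/20$. For a small absolute constant $c_1$, set
$$\epsilon=c_1\Big(\frac{\beta^2n^2l^2}{R_1T\ln^5n}\Big)^{1/3}\ \text{ in case (a)},\qquad\epsilon=\frac{c_1\beta\,nl}{R_1\ln n}\ \text{ in case (b)}.$$
It suffices to prove $R_l\ge\epsilon T/200$. Since $R_l\ge R_1$, we may assume $R_1<\epsilon T/200$.

Let $\delta=4\epsilon/\sqrt k$ and $m=\lceil4R_1/\epsilon\rceil$. In both cases $\epsilon\le c_1l/\sqrt\tau\le c_1/\sqrt l$. Hence
$$\epsilon+k\delta\le\tfrac12,\qquad n\le m\le5R_1/\epsilon\le T/36 .$$

**Step 1: the instances.** Item $0$ has the zero vector, and so has mean reward $0$. Give each user and each other item $k$ independent uniform signs $s^1,\dots,s^k$. For $j=0,\dots,k$ and $a\ge1$, define
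$$f^{(j)}(u,a)=-\epsilon+\delta\sum_{h=1}^js_u^hs_a^h .$$
This is the inner product of $(-\sqrt\epsilon,\sqrt\delta s_u^1,\dots,\sqrt\delta s_u^j)$ and $(\sqrt\epsilon,\sqrt\delta s_a^1,\dots,\sqrt\delta s_a^j)$. It is therefore a valid instance of latent dimension $j+1$.

Draw pairs $(u_t,b_t)$ independently and uniformly from $[n]^2$. A trial is either *open*, with list $\{0,b_t\}$, or *closed*, with list $\{0\}$. Recommending $b_t$ is a *probe*. Let $G_t$ be the bipartite graph of pairs probed before trial $t$. Define a reference graph $H_t\supseteq G_t$ and a degree cap $D$:

- In case (a), $H_t$ consists of the pairs of all earlier open trials, and $D=\lceil1000\tau\rceil$.
- In case (b), $H_t=G_t$ and $D=\lceil1000m/n\rceil$.

Trial $t$ is closed if $u_t$ or $b_t$ has degree $D$ in $H_t$, or if their distance in $H_t$ is less than $g$. Thus degrees never exceed $D$, and no pair is probed twice. In case (a), the sequence does not depend on the learner.

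Modify the algorithm to stop probing after $m$ probes. Let $\mathcal E$ be the event that it makes fewer than $m$. On $\mathcal E$ it agrees with the original algorithm. Write $\mathbb P_j$ for probability under $f^{(j)}$, averaged over the signs and arrivals. Under $f^{(0)}$ each probe costs $\epsilon$, so Markov's inequality gives
$$\mathbb P_0(\mathcal E)\ge3/4.\tag{10}$$

**Step 2: the probed graph has small norm.** Let $\|G_t\|$ be the spectral norm of the $n\times n$ biadjacency matrix. In case (b), $\|G_t\|\le D\le\lambda$, where $\lambda=1001m/n$.

In case (a), take nonempty sets $U$ of users and $A$ of items. The number of trials with $(u_t,b_t)\in U\times A$ has mean $\mu=\tau|U||A|/n$. Put $z=3(|U|+|A|)\ln n$. By Eq (5) and a union bound, with probability at least $1-n^{-2}$ this number is at most $2\mu+z$ for all $U$ and $A$. The number of probed pairs in $U\times A$ is then at most
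$$\min\{m,2\mu\}+\min\{z,D|U|,D|A|\}\le\rho\sqrt{|U||A|},\qquad\rho=\sqrt{2m\tau/n}+\sqrt{6D\ln n}.$$

We pass from this to the norm by a standard argument (cf. Bollobás and Nikiforov 2004). For a nonnegative unit vector $\phi$ with entries in decreasing order, Cauchy–Schwarz gives
$$\int_0^\infty\sqrt{|\{u:\phi_u>s\}|}\,ds=\sum_{u=1}^n\phi_u\big(\sqrt u-\sqrt{u-1}\big)\le\sqrt{1+\ln n}.$$
Integrating the edge bound over the level sets of two such vectors yields $\|G_t\|\le(1+\ln n)\rho$. Since $m\ge n$, this is at most $\lambda=C(\ln n)^{3/2}\sqrt{m\tau/n}$.

In both cases, then, $\|G_t\|\le\lambda$ for all $t$ with probability at least $1-n^{-2}$.

Let $\kappa=4\mathrm e\ln n$, the value in Lemma 3 for $Q=n^2$. Put $x=4\delta^2\kappa\le C\epsilon^2(\ln n)/l$. Using $m\le5R_1/\epsilon$,
$$(x\lambda)^2\le\frac{C\epsilon^3R_1T\ln^5n}{n^2l^2}\ \text{ in case (a)},\qquad x\lambda\le\frac{C\epsilon R_1\ln n}{nl}\ \text{ in case (b)}.$$
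For small $c_1$, both give $x\le x\lambda\le\beta$.

**Step 3: the probed graph has few cycles.** Let $G$ be the final probed graph. Let $Y$ be the sum of $x^{|\Gamma|}$ over its simple cycles $\Gamma$.

A cycle completed at trial $t$ consists of the edge $(u_t,b_t)$ and a path in $G_t$ between its endpoints. That path has length $h\ge g$, because the trial is open. If $\|G_t\|\le\lambda$, there are at most $n\lambda^h$ paths of length $h$ from a user to an item. The pair $(u_t,b_t)$ is uniform and independent of $G_t$.

Under any $\mathbb P_j$, the cycles completed while $\|G_t\|\le\lambda$ therefore have expected total weight at most
$$\frac T{n^2}\sum_{h\ge g}n\lambda^hx^{h+1}\le2\tau\beta^g\le\frac1{200\tau}.$$

Call a set of edges *even* if every vertex has even degree in it. Let $V$ be the sum of $x^{|F|}$ over nonempty even $F\subseteq G$. Every even set is an edge-disjoint union of cycles, so $1+V\le\mathrm e^Y$. Hence $\min\{1,V\}\le2Y$, and
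$$\mathbb E_j\min\{1,V\}\le n^{-2}+\frac1{100\tau}\le\frac1{64\tau}.\tag{11}$$

**Step 4: adding one factor is nearly invisible.** Fix $j\ge1$. Generate the reward of each pair $(u,a)$ by tossing a fair coin. On heads, output a sign with mean $2f^{(j-1)}(u,a)$. On tails, output a sign $y_{ua}$.

If the $y_{ua}$ are independent and uniform, this generates $\mathbb P_{j-1}$. If they are independent given $s^j$, with means $2\delta s_u^js_a^j$, it generates $\mathbb P_j$.

Condition on all randomness other than $y$ and $s^j$. The interaction is then a decision tree that queries $y_{ua}$ whenever $(u,a)$ is probed. At a leaf, the likelihood ratio of $\mathbb P_j$ to $\mathbb P_{j-1}$ is
$$\mathcal L=\mathbb E_{s^j}\prod_{(u,a)\in G}\big(1+2\delta\,y_{ua}s_u^js_a^j\big)=\sum_{F\subseteq G,\ F\text{ even}}(2\delta)^{|F|}y_F .$$

Apply Lemma 3 with $c_F=(2\delta)^{|F|}$ for nonempty even $F$, and $c_F=0$ otherwise. It gives $\mathcal L-1=Z\sqrt V$ with $\mathbb E_{j-1}Z^2\le\mathrm e$. Since $\mathcal L\ge0$,
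$$(1-\mathcal L)_+\le\max\{1,|Z|\}\cdot\min\{1,\sqrt V\}.$$
Remove the conditioning. Cauchy–Schwarz and Eq (11) give
$$\mathbb P_{j-1}(\mathcal E)-\mathbb P_j(\mathcal E)\le\mathbb E_{j-1}(1-\mathcal L)_+\le\sqrt{\frac{1+\mathrm e}{64\tau}}\le\frac1{4\sqrt\tau}.$$
Sum over $j\le k$, using $k\le\sqrt\tau$ and Eq (10). We obtain $\mathbb P_k(\mathcal E)\ge1/2$.

**Step 5: the learner misses many good items.** Call a trial *good* if $f^{(k)}(u_t,b_t)\ge\epsilon$. This means that a sum of $k$ uniform signs is at least $\sqrt k/2$. By the Paley–Zygmund inequality and symmetry, it has probability at least $3/32$.

These events are pairwise independent for distinct pairs, so the number of good trials has variance at most $T+T^2/n^2$. Since $n\ge10^{10}$, Chebyshev's inequality shows that at least $T/12$ trials are good with probability at least $0.99$.

At most $n/1000$ vertices on each side reach degree $D$. At most $D^g\le n/1000$ vertices lie at distance less than $g$ from a given user. Each trial is therefore closed with probability at most $0.003$. By Markov's inequality, more than $T/36$ trials are closed with probability at most $0.108$.

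So with $\mathbb P_k$-probability greater than $1/3$, the event $\mathcal E$ holds and at least
$$T/12-T/36-m\ge T/36$$
trials are good, open and not probed. Each of them costs the original algorithm at least $\epsilon$. Hence $R_l\ge\epsilon T/108$. ∎

### Proof of Theorem 3

Use epochs with doubling budgets, starting from $B=c_0\Lambda^3P_1$ and discarding all data at each restart. Within an epoch, proceed as follows.

- If the list contains an item not yet recommended to this user in the epoch, recommend it and *hold out* the reward. This happens at most $NM$ times.
- Otherwise, draw from $q_{0,t}$, using the unclipped forecaster of Lemma 1. A fair coin decides whether the reward trains the forecaster or is held out.

At a training trial, let $\bar r_t$ be the mean of the $k_t\ge1$ held-out rewards of the pair. Add $(\hat f_t(a_t)-r_t)(\hat f_t(a_t)-\bar r_t)$ to a score $S$. Raise an alarm when $S>B$.

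As before, analyze an epoch continued without alarms. Write $x_t=\hat f_t(a_t)-f_t$, $\eta_t=r_t-f_t$ and $\bar\eta_t=\bar r_t-f_t$. With sums over training trials up to any given time, put $X=\sum x_t^2$. Then
$$S=X-\sum x_t\bar\eta_t-\sum x_t\eta_t+\sum\bar\eta_t\eta_t .$$

It is likely that no pair has more than $2\Lambda$ consecutive training observations. Then $\sum1/k_t\le\Lambda^2$ for each pair. By Hoeffding's inequality, it is also likely that $\bar\eta_t^2\le2\Lambda/k_t$ throughout, so that $\sum\bar\eta_t^2\le2NM\Lambda^3$.

Held-out rewards affect no action, so their noises are independent given everything else. The sum $\sum x_t\bar\eta_t$ is linear in these noises. By Cauchy–Schwarz for each pair, its squared coefficients total at most $\Lambda^2X$. By Hoeffding's inequality, it is likely that at all times
$$\Big|\sum x_t\bar\eta_t\Big|\le\sqrt{2\Lambda^3X}\le X/4+2\Lambda^3 .$$

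For $z_t$ determined before $r_t$ and a fixed $s>0$, Hoeffding's lemma and Ville's inequality make it likely that
$$\Big|\sum z_t\eta_t\Big|\le\frac s2\sum z_t^2+\frac\Lambda s$$
at all times. Use this with $(z_t,s)=(x_t,1/2)$ and with $(z_t,s)=\big(\bar\eta_t,1/(\Lambda\sqrt{NM})\big)$. For large $c_0$, we obtain
$$|S-X|\le X/2+C\Lambda^3\sqrt{NM}\le(X+B)/2 .$$

Thus $X\le CB$ when the epoch ends. By Eqs (6) and (2), its expected regret is at most $C\sqrt{KTB}+2NM$.

An alarm implies $X>B/3$, while Lemma 1 and Eq (6) make $X\le C\Lambda P_l$ likely. So the budget is likely to stay below $C\Lambda^3P_l$, which allows $O(\Lambda)$ epochs. Summing over them proves the theorem. ∎
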